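# THE SHARP NOISE THRESHOLD OF ROW ENTROPY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row Entropy Minimization (REM) factors a separable nonnegative matrix by minimizing the entropy of the row norms of a coefficient matrix and keeping the $s$ largest rows. Its known guarantee requires a margin between the vertices and the other columns, and holds equally for the convex model that REM was designed to replace. We determine what the entropy adds. REM needs neither a margin nor a clustering step, and its worst-case noise threshold is $(1+o(1))\gamma\sqrt{2/s}$, where $\gamma$ is the least distance from a vertex to the hull of the others. For the Rényi entropy of order $0<\alpha\le2$, the threshold is $(1+o(1))\gamma\sqrt{2/(\alpha s)}$. In contrast, every fixed nonlinear concave row penalty with positive slope at one, including the $\ell_p$ and log-sum penalties, has threshold $\Theta(\gamma/s)$. The gain of $\sqrt s$ comes from the flatness of the entropy at large rows.

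***Index Terms—*** separable nonnegative matrix factorization, row entropy, near-duplicate columns, sharp threshold

## 1. INTRODUCTION

Separable *Nonnegative Matrix Factorization* (NMF) looks for a few data columns whose convex hull contains all the others. Self-dictionary models find them by writing the data as combinations of themselves, with few nonzero coefficient rows. Tran, Chin and Tran [1] proposed to measure this row sparsity by an entropy.

**Notation.** A matrix $\boldsymbol X$ has columns $\boldsymbol x_j$ and entries $x_{ij}$. We write $t_+=\max\{t,0\}$ and $v(C)=\sum_{i\in C}v_i$. Logarithms are natural. Unmarked norms are Euclidean, although our recovery guarantees hold in any norm with the same proofs.

**Assumption 1** (Noisy convex hull model)**.** *We observe $\tilde{\boldsymbol Y}=\boldsymbol Y+\boldsymbol N$, where $\boldsymbol Y=[\boldsymbol y_1,\dots,\boldsymbol y_s]\boldsymbol Z\in\mathbb R_+^{n\times m}$, $s\ge2$, and $\boldsymbol Z$ is nonnegative with unit column sums. The noise satisfies $\|\boldsymbol n_j\|\le\epsilon$ for all $j$, where $\epsilon>0$, and*
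$$\gamma=\min_{k\le s}\operatorname{dist}\big(\boldsymbol y_k,\operatorname{conv}\{\boldsymbol y_l:l\le s,\ l\ne k\}\big)>0.$$

Let $\kappa=\max_j\|\boldsymbol y_j\|$, and let $\rho=\min_{k\le s<j}\|\boldsymbol y_j-\boldsymbol y_k\|$ be the *margin*. Adapting the mixed-norm analysis of Fu and Ma [2], the paper [1] shows that REM finds the vertices when
$$\epsilon<\frac{\rho\gamma}{8\kappa(s+1)}.\tag{1}$$
A single column very close to a vertex makes this condition void. Moreover, its proof uses the objective only to bound the sum of the row norms by $s$, which the convex $\ell_{1,\infty}$ objective does too. We therefore ask: *does REM need a margin at all, and does the entropy tolerate more noise than ordinary row penalties?*

Near-duplicates are a known difficulty for self-dictionary models. The linear program of Gillis and Luce [3] has a tolerance independent of $s$, but needs a margin. Without one, the best guarantees we know for such models are in [3, 4, 5]. They add a clustering step and, for $\ell_1$-normalized data, allow noise of order at most $\gamma/s$, with error bounds of order at least $s\epsilon/\gamma$. The model of [6] permits exact duplicates but retains a margin. Ratio-of-norms objectives are studied in [7], where the results concern convergence of algorithms. Outside this family of models, Arora, Ge and Moitra [8] give a polynomial-time procedure that tolerates $\ell_1$ noise $\gamma/100$.

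We prove that REM works without a margin or post-processing up to noise of order $\gamma/\sqrt s$, with error bounds independent of $s$. We find the sharp constant, and show that the usual concave penalties fail at order $\gamma/s$. As in [1], the results concern the optimization model. We do not claim that it can be solved in polynomial time.

## 2. ROW ENTROPY AND OTHER ROW PENALTIES

Call $\boldsymbol X\in\mathbb R^{m\times m}$ *feasible* if
$$\boldsymbol X\ge\boldsymbol 0,\qquad \boldsymbol 1^{\mathsf T}\boldsymbol X=\boldsymbol 1^{\mathsf T},\qquad \|\tilde{\boldsymbol y}_j-\tilde{\boldsymbol Y}\boldsymbol x_j\|\le2\epsilon\quad\forall j.\tag{2}$$
Its row norms are $\nu_i=\max_jx_{ij}\in[0,1]$. Padding $\boldsymbol Z$ with zero rows gives a feasible matrix $\bar{\boldsymbol Z}$. Since $\gamma>0$, the first $s$ columns of $\boldsymbol Z$ form the identity, so $\bar{\boldsymbol Z}$ has $s$ row norms equal to one and the rest equal to zero.

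With $\pi_i=\nu_i/\|\boldsymbol\nu\|_1$, the *row entropy* is $h(\boldsymbol\nu)=-\sum_i\pi_i\log\pi_i$. We use its exponential and the Rényi analogues, which are familiar sparsity measures [9, 10]:
$$E_1(\boldsymbol\nu)=e^{h(\boldsymbol\nu)},\qquad E_\alpha(\boldsymbol\nu)=\Big(\sum_i\pi_i^\alpha\Big)^{1/(1-\alpha)}\quad(\alpha\ne1).$$
In particular, $E_2$ is the squared $\ell_1/\ell_2$ ratio.

We compare these with the objectives $P_\psi(\boldsymbol\nu)=\sum_i\psi(\nu_i)$. Call $\psi$ a *standard penalty* if it is continuous, concave and nonlinear on $[0,1]$, with $\psi(0)=0$, $\psi(1)=1$ and left derivative $\psi'(1)>0$. Examples are $t^p$ for $0<p<1$ and the normalized log-sum penalty [11]. All these objectives equal $s$ at $\bar{\boldsymbol Z}$.

**Algorithm 1** Vertex Selection with Objective $R$

**input:** $\tilde{\boldsymbol Y}$, $\epsilon$, $s$.

1. Minimize $R(\boldsymbol\nu)$ subject to (2).
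2. Return a *selection*, that is, a set $T$ of $s$ indices with largest $\nu_i$, breaking ties arbitrarily.

The choice $R=E_1$ is the robust REM algorithm of [1]. Without a margin, a vertex cannot be distinguished from its near-duplicates, so we use the following notion of success.

**Definition 2** (Noise threshold)**.** *A selection is correct if, for each $k\le s$, it contains an index $j$ with $z_{kj}>1/2$. The threshold $\tau_s(R)$ is the supremum of all $t$ such that every possible output of Algorithm 1 is correct on every instance with $s$ vertices and $\epsilon\le t\gamma$.*

## 3. THEORETICAL GUARANTEES

Our first result removes the margin and holds for every $s$.

**Theorem 3.** *Let $K>5$ and suppose that*
$$\epsilon<\gamma\Big/\Big(4K+2+\sqrt{\tfrac{K-1}{K-5}\cdot\tfrac s2}\Big).\tag{3}$$
*Let $\boldsymbol X$ be any feasible matrix with $h(\boldsymbol\nu)\le\log s$, for example a minimizer of REM. Then $\lceil E_1(\boldsymbol\nu)\rceil=s$, and every selection can be ordered as $j_1,\dots,j_s$ so that*
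$$z_{k,j_k}\ge1-2K\epsilon/\gamma\qquad\forall k\le s.\tag{4}$$
*For $K=9$, condition (3) reads $\epsilon<\gamma/(38+\sqrt s)$. In that case every column of $\tilde{\boldsymbol Y}$ is also within $36\epsilon$ of the convex hull of the selected noisy columns.*

For $K=9$, (4) gives $\|\boldsymbol y_{j_k}-\boldsymbol y_k\|\le36\kappa\epsilon/\gamma$. Hence the vertices are identified exactly when
$$\epsilon<\gamma\min\Big\{\frac1{38+\sqrt s},\ \frac\rho{36\kappa}\Big\}.$$
Since $\rho\le2\kappa$, this improves on (1) for all $s\ge10$.

Our main result shows that (3) is asymptotically optimal, and that no standard penalty matches it.

**Theorem 4.** *Fix $0<\alpha\le2$ and a standard penalty $\psi$. As $s\to\infty$,*
$$\tau_s(E_\alpha)=(1+o(1))\sqrt{\frac2{\alpha s}},\qquad\tau_s(P_\psi)=\Theta\Big(\frac1s\Big).$$

The value $1/2$ in Definition 2 is immaterial here. In the proof of the lower bounds the selected weights tend to one. In the proof of the upper bounds some vertex has weight $o(1)$ in every selected column.

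The two rates have a simple explanation. Noise allows the norm of a vertex row to fall by about $d=2\epsilon/\gamma$. Lowering half of these rows reduces $P_\psi$ by order $sd$. The entropy is stationary at a flat vector, so $E_1$ falls by only about $sd^2/8$. Failure begins when the saving pays for one spurious row.

The proofs of Theorem 3 and of the lower bounds in Theorem 4 close this section. The upper bounds are proved in Section 5. We first express the entropy as a concave penalty that chooses its own scale. Define
$$\phi_\alpha(t)=t\Big(1+\int_t^1x^{\alpha-2}\,dx\Big),\qquad\phi_\alpha(0)=0,$$
so that $\phi_1(t)=t-t\log t$. Direct calculation gives $\phi_\alpha(1)=1$, $\phi_\alpha'(1)=0$, $\phi_\alpha''(t)=-\alpha t^{\alpha-2}$ and
$$\phi_\alpha(t)=t+t\phi_\alpha'(t)/\alpha=t^\alpha+t\phi_\alpha'(t).\tag{5}$$

**Lemma 5.** *For nonzero $\boldsymbol\nu\ge\boldsymbol 0$, we have $E_\alpha(\boldsymbol\nu)=\max_{b>0}\sum_i\phi_\alpha(b\nu_i)$.*

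*Proof.* The sum is concave in $b$. It is stationary when $b^{\alpha-1}\sum_i\nu_i^\alpha=\|\boldsymbol\nu\|_1$ if $\alpha\neq1$, and when $\sum_i\nu_i\log(b\nu_i)=0$ if $\alpha=1$. In both cases $b\|\boldsymbol\nu\|_1=E_\alpha(\boldsymbol\nu)$. By (5), the value there is $b\|\boldsymbol\nu\|_1$. □

Next we bound both families of objectives using $Q(t)=2t-t^2$ on $[0,1]$, the minimax concave penalty of [12]. Given $0<d<1$, define the *clipped row norms*
$$v_i=\min\{1,\nu_i/(1-d)\}\ge\nu_i.$$

**Lemma 6.** *For $E_\alpha$ with $0<\alpha\le2$, put*
$$b=\tfrac2{2-d},\quad\beta=b(1-d),\quad F(t)=\phi_\alpha(bt),\quad\mu=\phi_\alpha(\beta),\quad c=\beta^\alpha.$$
*For $P_\psi$, put $F=\psi$, $\mu=\psi(1-d)$ and $c=2\psi(\frac{1-d}2)-\mu$. In both cases $0\le c\le\mu\le1$, the objective is at least $\sum_iF(\nu_i)$, and*
$$F(\nu_i)\ge(\mu-c)v_i+cQ(v_i).\tag{6}$$

*Proof.* Write $v=v_i$. The right side of (6) equals $\mu v+cv(1-v)$.

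For $E_\alpha$, Lemma 5 bounds the objective and (5) gives $c\le\mu$. The points $\beta$ and $b$ are symmetric about one, and $|\phi_\alpha''|$ is nonincreasing. Hence $\phi_\alpha\ge\mu$ on $[\beta,b]$, which settles the case $v=1$. For $0<v<1$,
$$F(\nu_i)=\phi_\alpha(\beta v)=\mu v+\beta v\int_{\beta v}^\beta x^{\alpha-2}dx\ge\mu v+\beta^\alpha v(1-v).$$

For $P_\psi$, concavity and monotonicity give $0\le c\le\mu$ and settle the case $v=1$. The concave function $\psi((1-d)v)-\mu v$ vanishes at $0$ and $1$ and equals $c/2$ at $1/2$. It is therefore at least $c\min\{v,1-v\}\ge cv(1-v)$. □

As $d\to0$, these constants satisfy
$$\begin{aligned}E_\alpha:&\quad1-\mu=\alpha d^2/8+O(d^3),&&c\to1,\\ P_\psi:&\quad1-\mu\le d,&&c\to c_0:=2\psi(1/2)-1>0.\end{aligned}\tag{7}$$

We need two elementary facts. If $G$ is concave and nondecreasing on $[0,1]$ with $G(0)=0$, then $G(t)/t$ is nonincreasing, so
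$$\textstyle\sum_iG(t_i)\ge G(\min\{1,\sum_it_i\}).\tag{8}$$
Also, if $0\le t\le t'\le1$ and $t+t'\ge1-\xi$ with $\xi\ge0$, then
$$Q(t)+Q(t')\ge1+t-2\xi.\tag{9}$$
For $t\ge1/2$, this follows from $2Q(t)-1-t=(2t-1)(1-t)$. For $t\le1/2$, use $Q(t')\ge Q(1-t)-2\xi$ and $Q(t)+Q(1-t)=1+2t(1-t)$.

The next lemma says that a wrong selection costs almost one full row, however the weight is spread.

**Lemma 7.** *Let $\boldsymbol v\in[0,1]^m$, let $C_0,\dots,C_s$ partition the indices, and put $Q_k=\sum_{i\in C_k}Q(v_i)$. Suppose the deficits $\xi_k=(1-v(C_k))_+$, $1\le k\le s$, satisfy*
$$\xi_k\le\xi<1,\qquad\textstyle\sum_k\xi_k\le v(C_0).\tag{10}$$
*Then $\sum_iv_i\ge s$, and $Q_k\le\sum_iQ(v_i)-s+1$ for $k\ge1$. If a set $T$ of $s$ indices with largest $v_i$ misses one of $C_1,\dots,C_s$, then*
$$\textstyle\sum_iQ(v_i)\ge s+1-4\xi.$$

*Proof.* The first claim is immediate from (10). By (8), $Q_k\ge1-\xi_k^2$, so $\Delta_k:=Q_k-1+\xi\xi_k\ge0$. Since $Q_0\ge v(C_0)\ge\sum_k\xi_k$,
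$$\textstyle\sum_iQ(v_i)\ge s+\sum_{k\ge1}\Delta_k+(1-\xi)Q_0.\tag{11}$$
This gives the second claim.

Suppose $T$ misses $C_k$, and let $u=\max_{i\in C_k}v_i$. Then $Q_k\ge(2-u)(1-\xi)$, so $\Delta_k\ge1-u-2\xi$. All entries indexed by $T$ are at least $u$.

If $T$ meets $C_0$, then $(1-\xi)Q_0\ge u-\xi$. Otherwise $T$ contains two indices from some $C_l$ with $l\ne k$. Let $t$ be the smaller of their entries, and let $t'=\min\{1,v(C_l)-t\}\ge t$. By (8) and (9), $\Delta_l\ge t-2\xi\ge u-2\xi$. In either case (11) gives the last claim. □

It remains to derive (10) from feasibility. Bounding the total weight near each vertex is an idea of Gillis [4]. To obtain the sharp constant, we also track how rows outside these clusters are shared between vertices.

**Lemma 8.** *Let $\boldsymbol X$ be feasible and $\delta=2\epsilon/\gamma$.*

*(a) For each $k\le s$, some column $\boldsymbol x$ of $\boldsymbol X$ satisfies $\sum_ix_i(1-\delta-z_{ki})_+\le\delta$. Also, $\sum_ix_{ik}(1-z_{ki})\le2\delta$.*

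*(b) Let $K>5$, and assume $\theta:=K\delta<1/2$ and $d:=\delta/(1-2\theta)\le3/4$. Put $C_k=\{i:z_{ki}\ge1-\theta\}$, and let $C_0$ contain the remaining indices. Then the clipped row norms satisfy (10) with $\xi=1/(K-1)$.*

*Proof.* (a) By separation, there is a $1$-Lipschitz affine function $f$ with $f(\boldsymbol y_k)=0$ and $f\ge\gamma$ at the other vertices. Thus $f(\boldsymbol y_i)\ge\gamma(1-z_{ki})$. Choose $j$ to minimize $f(\tilde{\boldsymbol y}_j)$. This minimum is at most $\epsilon$, so
$$f(\tilde{\boldsymbol y}_i)-f(\tilde{\boldsymbol y}_j)\ge\gamma(1-\delta-z_{ki})_+\qquad\forall i.$$
By (2), the average of the left side with weights $x_{ij}$ is at most $2\epsilon$. This proves the first inequality. For the second, apply $f$ and use $\|\boldsymbol y_k-\boldsymbol Y\boldsymbol x_k\|\le4\epsilon$.

(b) The sets $C_k$ are disjoint because $\theta<1/2$. Fix $k$ and take $\boldsymbol x$ from (a). Outside $C_k$ we have $1-\delta-z_{ki}\ge(K-1)\delta$, so $\boldsymbol x$ has mass at most $\xi$ there. Hence $\xi_k\le\xi$.

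Put $q_{ki}=(z_{ki}-\theta)_+/(1-2\theta)$. Then $1-\delta-z_{ki}\ge(1-2\theta)(1-q_{ki})$, and $q_{ki}=0$ on $C_l$ for $l\notin\{0,k\}$. Part (a) therefore yields
$$\textstyle x(C_k)+\sum_{i\in C_0}q_{ki}x_i\ge1-d.$$
If $\xi_k>0$, no entry in $C_k$ is clipped, so $v_i\ge x_i/(1-d)$ on $C_k$. The same holds on $C_0$, where $x_i\le\xi\le1-d$. Consequently $\xi_k\le\sum_{i\in C_0}q_{ki}v_i$, which is also true when $\xi_k=0$.

Finally, $\sum_kq_{ki}\le1$ for $i\in C_0$. If only one term is positive, this follows from $z_{ki}<1-\theta$. If at least two are, their numerators sum to at most $1-2\theta$. Summing the bounds on $\xi_k$ proves (10). □

A selection also indexes $s$ largest clipped row norms. In the setting of Lemma 8(b), Lemmas 6 and 7 therefore give $R(\boldsymbol\nu)\ge\mu s$ for every feasible matrix. They give $R(\boldsymbol\nu)\ge\mu s+c(1-4\xi)$ if a selection misses a cluster. Thus $R(\boldsymbol\nu)\le s$ implies (4) whenever
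$$s(1-\mu)<c(1-4\xi)=c\,\frac{K-5}{K-1}.\tag{12}$$

**Proof of Theorem 3.** Condition (3) gives $\gamma/\epsilon>4K+3$, so $\theta<1/2$ and $d<2/3$. For $\alpha=1$ we have $c=\beta$ and
$$1-\mu=\int_\beta^1\log\frac1x\,dx\le\frac{(1-\beta)^2}{2\beta},\qquad\frac\beta{1-\beta}=\frac{2(1-d)}d=\frac\gamma\epsilon-4K-2.$$
Hence (3) implies (12). This proves (4), and also $s-1<\mu s\le E_1(\boldsymbol\nu)\le s$.

Now let $K=9$, so $\xi=1/8$. Summing (6) and using (12) gives $\sum_iQ(v_i)-s\le s(1-\mu)/c<1/2$. By Lemma 7, $Q_k<3/2$. The entry $u=v_{j_k}$ is largest in $C_k$, so $\frac78(2-u)<\frac32$, that is, $u>2/7$.

The other entries in $C_k$ sum to less than $2/3$. Otherwise we would have $Q_k\ge(2-u)(u+\frac23)>\frac32$ when $u\le1/2$, and $Q_k\ge Q(\frac12)+Q(\frac23)>\frac32$ when $u\ge1/2$. By Lemma 8(a), $\boldsymbol x_k$ has mass at most $2/9$ outside $C_k$. It follows that $x_{j_k,k}\ge1/9$.

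Let $D$ be the largest distance from a noisy column to the selected hull. Distance to a convex set is convex, so each noisy vertex is within $2\epsilon+\frac89D$ of that hull. Feasibility of $\bar{\boldsymbol Z}$ then gives $D\le4\epsilon+\frac89D$, so $D\le36\epsilon$. □

**Proof of the lower bounds in Theorem 4.** Fix $0<\eta<1$, and choose $K$ with $(K-5)/(K-1)>1-\eta$. Suppose $\epsilon/\gamma\le(1-\eta)\sqrt{2/(\alpha s)}$ for $E_\alpha$, or $\epsilon/\gamma\le(1-\eta)c_0/(2s)$ for $P_\psi$. Then $d=(1+o(1))\delta$, and (7) gives $s(1-\mu)/c\le1-\eta+o(1)$, uniformly over the instances. So (12) holds for large $s$, and every output is correct. □

## 4. CONSEQUENCES FOR ALGORITHMS

Theorem 3 does not require global optimality. It supplies a stopping rule for any iterative solver, including the reweighting scheme of [1]: under (3), a feasible iterate with $h(\boldsymbol\nu)\le\log s$ already yields a correct selection.

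The proof also locates the remaining dependence on $s$ in the variation among large rows. Making the objective constant on large entries, as folded concave penalties do [12, 13], removes it.

**Corollary 9.** *If $\epsilon\le\gamma/12$, then for every $s$, Algorithm 1 is correct with the entrywise clipped objective $h(\min\{\boldsymbol\nu,1/2\})$.*

*Proof.* Put $C_k=\{i:z_{ki}>1/2\}$ and $\boldsymbol v=\min\{2\boldsymbol\nu,1\}$. The objective equals $\log E_1(\boldsymbol v)$. Since $\delta\le1/6$, Lemma 8(a) gives $\nu(C_k)\ge1/2$, so $v(C_k)\ge1$. For an incorrect selection, Lemmas 5 and 7 with $\xi=0$ give
$$\textstyle E_1(\boldsymbol v)\ge\sum_i\phi_1(v_i)\ge\sum_iQ(v_i)\ge s+1.$$
At $\bar{\boldsymbol Z}$ this quantity is $s$, a contradiction. □

## 5. WORST-CASE RESULTS

We now prove the upper bounds in Theorem 4. In our example, about half of the vertices have a near-duplicate that can replace them using a smaller row norm. The replacements pay off only if one common non-vertex row is very large.

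**The data.** Let $\delta>0$ be small and let $\delta^2\le\zeta\le\delta$. Both will be chosen below. Put
$$L=\lfloor s/2\rfloor-1,\quad A=1+\delta-\delta^2,\quad d=\frac\delta A,\quad\ell=\frac{\delta(1-\delta)}{2-\delta^2}.$$
Then $1-d=(1-\delta^2)/A$ and $(1-\delta^2)\ell+\delta^2=A\ell/(1-\delta)$.

Write points as (horizontal part; height), with horizontal basis $\boldsymbol e_0,\dots,\boldsymbol e_{s-L-2}$. The noisy columns are:

- the $s-L$ *corners* $\boldsymbol o=(\boldsymbol 0;0)$ and $\boldsymbol r_i=(\boldsymbol e_i;0)$;
- the *hub* $\boldsymbol u=\big(\frac12\boldsymbol e_0;\frac{\delta\zeta}{1-\zeta}\big)$;
- for each $k=1,\dots,L$, a *block* of three columns
$$\boldsymbol t_k=(\ell\boldsymbol e_k;1),\quad\boldsymbol a_k=\Big(\tfrac{A\ell}{1-\delta}\boldsymbol e_k;A\Big),\quad\boldsymbol g_k=\Big(\tfrac{1-\zeta}2\boldsymbol e_0+\zeta\ell\boldsymbol e_k;\ \zeta+\delta\Big).$$

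The vertices are the corners and the $\boldsymbol t_k$. The columns $\boldsymbol a_k$, $\boldsymbol u$ and $\boldsymbol g_k$ lie vertically above the respective convex combinations
$$(1-\delta^2)\boldsymbol t_k+\delta^2\boldsymbol r_k,\qquad\tfrac12(\boldsymbol o+\boldsymbol r_0),\qquad\tfrac{1-\zeta}2(\boldsymbol o+\boldsymbol r_0)+\zeta\boldsymbol t_k,$$
at distance at most $\delta$. Define the clean columns by raising these combinations, and the vertices, by $\delta/2$. Assumption 1 then holds with $\epsilon=\delta/2$. Zero coordinates can be appended to make $n>s$.

**A limiting problem.** Multiply all horizontal coordinates by $M$. No corner has the same horizontal part as a convex combination of other vertices. Any combination of other vertices with the horizontal part of $\boldsymbol t_k$ has height zero. Hence $\gamma\to1$ as $M\to\infty$.

The compact feasible sets decrease to the set on which horizontal parts are reproduced exactly and heights are reproduced within $\delta$. By continuity, every limit point of minimizers is a minimizer of this *limiting problem*. We first study that problem.

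It has the following feasible point. The corners and the hub represent themselves.

- For $\boldsymbol a_k$, put weight $1-d$ on itself and weight $d$ on the point of the segment $[\boldsymbol o,\boldsymbol r_k]$ below it.
- For $\boldsymbol t_k$, put weight $(1-\delta)/A\le1-d$ on $\boldsymbol a_k$ and the rest on $\boldsymbol o$.
- For $\boldsymbol g_k$, put weight $1-\zeta$ on $\boldsymbol u$ and weight $\zeta$ on the representation of $\boldsymbol t_k$.

Each of these three height errors is exactly $\delta$. The resulting vector $\boldsymbol\nu^\circ$ has $s-L+1$ entries equal to one, $L$ entries equal to $1-d$, and no other nonzero entries.

**Constraints on feasible points.** Each corner can be represented only by itself, so its row norm is one. Fix a block and denote its row norms by $\nu_t,\nu_a,\nu_g$. Horizontal coordinates are nonnegative, so the representation of $\boldsymbol a_k$ uses only $\boldsymbol o,\boldsymbol r_k,\boldsymbol t_k,\boldsymbol a_k$. Its height gives
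$$\nu_t+A\nu_a\ge1-\delta^2,\qquad\text{hence}\qquad\nu_t+\nu_a\ge1-d.\tag{13}$$
The representation of $\boldsymbol g_k$ may also use $\boldsymbol r_0,\boldsymbol u,\boldsymbol g_k$. Its $k$th coordinate and its height give
$$x_t+\tfrac A{1-\delta}x_a+\zeta x_g\le\zeta,\qquad x_t+Ax_a+(\zeta+\delta)x_g+\tfrac{\delta\zeta}{1-\zeta}x_u\ge\zeta.$$
Subtract $1-\delta$ times the first inequality from the second. With $\sigma=1-\nu_u$, this yields
$$\nu_t+2\nu_g\ge\zeta(\sigma-\zeta)/(1-\zeta).\tag{14}$$

Call a block *light* if $\nu_t+\nu_a<1-2\zeta$. In a light block, (13) gives $(A-1)\nu_a>2\zeta-\delta^2$, so $\nu_a\ge\zeta$. If also $\sigma\ge2\zeta$, then (14) gives $\min\{\nu_t,\nu_a\}+\nu_g\ge\zeta\sigma/4$.

Apply Lemma 6 with the present $d$. By (13), $v_t+v_a\ge1$, so (6) and (9) give
$$F(\nu_t)+F(\nu_a)+F(\nu_g)\ge\begin{cases}\mu&\text{for every block},\\ \mu+c\zeta\sigma/4&\text{for a light block, if }\sigma\ge2\zeta.\end{cases}\tag{15}$$

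We claim that, for suitable parameters and large $s$, *every minimizer of the limiting problem has a light block and satisfies $\sigma<2\zeta$.*

**The claim for $E_\alpha$.** Fix $\eta>0$, and set $\delta=(1+\eta)\sqrt{8/(\alpha s)}$ and $\zeta=\delta^{5/4}$. Implied constants may depend on $\alpha$ and $\eta$. For $\boldsymbol\nu^\circ$, the maximum in Lemma 5 occurs at some $b=1+x\in[1,1/(1-d)]$. Taylor expansion on this interval, with $sd^3=O(\delta)$, gives
$$\begin{aligned}E_\alpha(\boldsymbol\nu^\circ)&=s+1-\tfrac{\alpha s}4\min_x\{x^2+(d-x)^2\}+O(\delta)\\&=s+1-\alpha sd^2/8+O(\delta)\\&=(s+1)\mu+O(\delta).\end{aligned}\tag{16}$$
In particular, $E_\alpha(\boldsymbol\nu^\circ)\le s-\eta$ for large $s$.

Let a minimizer have $L'$ light blocks. Lemma 5 with $b=1$, together with (8) and (13), gives
$$\begin{aligned}s-\eta\ge E_\alpha(\boldsymbol\nu)&\ge s-L+(L-L')\phi_\alpha(1-2\zeta)+L'\phi_\alpha(1-d)\\&\ge s-O(s\zeta^2)-O(L'\delta^2).\end{aligned}$$
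Since $s\zeta^2\to0$, we obtain $L'=\Omega(\delta^{-2})$. So light blocks exist.

Suppose that $\sigma\ge2\zeta$. By (6), each corner contributes at least $\mu$ to $\sum_iF(\nu_i)$, and the hub contributes at least $\mu-\sigma$. With (15),
$$E_\alpha(\boldsymbol\nu)\ge(s+1)\mu+\sigma(cL'\zeta/4-1).$$
Here $L'\zeta\to\infty$, so the last term is $\Omega(L'\zeta^2)=\Omega(\delta^{1/2})$. This contradicts minimality, by (16).

**The claim for $P_\psi$.** Let $\lambda=\psi'(1)\in(0,1]$, and fix $B>24/(\lambda c_0)$. Set $\delta=B/s$ and $\zeta=\lambda d/3$. Then $cL\zeta\to c_0\lambda B/6>4$, and
$$P_\psi(\boldsymbol\nu^\circ)=s-L+1+L\mu.$$
Concavity gives $\psi(t)\ge t$ and $\mu\le1-\lambda d=1-3\zeta$. By (8), a block that is not light costs at least $1-2\zeta\ge\mu+\zeta$. If there is no light block, then $P_\psi(\boldsymbol\nu)-P_\psi(\boldsymbol\nu^\circ)\ge L\zeta-1>0$.

If $\sigma\ge2\zeta$, the preceding bound and (15) show that every block costs at least $\mu+c\zeta\sigma/4$. The hub costs at least $1-\sigma$, so
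$$P_\psi(\boldsymbol\nu)-P_\psi(\boldsymbol\nu^\circ)\ge\sigma(cL\zeta/4-1)>0.$$
Neither case can occur at a minimizer. This proves the claim.

**Proof of the upper bounds in Theorem 4.** By the claim, every minimizer of the limiting problem has a block in which $\nu_t$ and $\nu_a$ are strictly smaller than the row norms of the hub and of all corners. This is an open condition. By compactness, it holds for every minimizer once $M$ is large enough.

A selection containing $\boldsymbol t_k$ or $\boldsymbol a_k$ from that block must contain the hub and all corners, which leaves $L-1$ places for $L$ blocks. Thus every selection omits both $\boldsymbol t_l$ and $\boldsymbol a_l$ for some $l$. All other columns have weight at most $\zeta$ on the vertex $\boldsymbol t_l$, so the selection is incorrect.

Since $\epsilon/\gamma\to\delta/2$ as $M\to\infty$, we conclude that, for large $s$,
$$\tau_s(E_\alpha)\le(1+\eta)\sqrt{2/(\alpha s)},\qquad\tau_s(P_\psi)\le B/(2s).$$
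As $\eta>0$ was arbitrary, Theorem 4 follows. □

## 6. CONCLUSION

Row entropy selects one good column per vertex without a margin or clustering, up to the sharp noise level $(1+o(1))\gamma\sqrt{2/s}$. This exceeds the threshold of every standard penalty by a factor of order $\sqrt s$, and gives a provable reason to prefer the entropy to these objectives. Our worst-case data have affinely dependent vertices and a large ratio $\kappa/\gamma$. Whether the threshold is higher for well-conditioned simplices remains open.

## 7. REFERENCES

[1] D. N. Tran, S. P. Chin, and T. D. Tran, "A provable nonconvex model for factoring nonnegative matrices," in *ICASSP*, 2017.

[2] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Processing Letters*, vol. 23, pp. 60–64, 2016.

[3] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *Journal of Machine Learning Research*, vol. 15, pp. 1249–1280, 2014.

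[4] N. Gillis, "Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices," *SIAM J. on Matrix Analysis and Applications*, vol. 34, 2013.

[5] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863, 2021.

[6] J. Pan, V. Leplat, M. Ng, and N. Gillis, "A provably-correct and robust convex model for smooth separable NMF," arXiv:2511.07109, 2025.

[7] M. McCarver and J. Qin, "Separable nonnegative matrix factorization using powered ratio-of-norms regularization," arXiv:2608.28799, 2026.

[8] S. Arora, R. Ge, and A. Moitra, "Learning topic models – going beyond SVD," in *FOCS*, 2012.

[9] M. E. Lopes, "Unknown sparsity in compressed sensing: Denoising and inference," *IEEE Trans. on Information Theory*, vol. 62, 2016.

[10] S. Huang and T. D. Tran, "Sparse signal recovery via generalized entropy functions minimization," *IEEE Trans. on Signal Processing*, vol. 67, 2019.

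[11] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. of Fourier Analysis and Applications*, vol. 14, 2008.

[12] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Annals of Statistics*, vol. 38, 2010.

[13] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. of the American Statistical Association*, vol. 96, 2001.
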